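# LIMITS OF WORKING PRECISION MATRICES IN VARIABLE SELECTION FOR MULTIVARIATE OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how weak the signals in penalized multivariate regression can be when the working precision matrix and the penalty are both chosen optimally. The errors are Gaussian and form independent pathways of fixed size $d$ with a common correlation matrix. The design is nearly orthogonal, $o(\log p)$ of the $p$ coefficients are nonzero, and their signs must be recovered uniformly. Our lower bounds concern global minimizers. They cover all well-conditioned, asymptotically nonrandom working matrices and all concave entrywise penalties that are common to covariates and pathways, however tuned. In this setting the true precision matrix is strictly worse than working independence whenever the outcomes are correlated. We give a necessary and sufficient condition for working independence to be optimal, and we find an optimal working matrix under nonnegative exchangeable correlation. The largest factor by which correlation can reduce the required sample size is of order $d$ for these estimators, and of order $d^2$ for unrestricted procedures.

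*Key words and phrases:* BIC, concave penalty, lower bound, multiple outcomes, sign recovery, working correlation.

## 1. Introduction

An exposure may shift the expression of a few genes among many, and genes in one pathway tend to be correlated. An analyst who looks for the affected genes by penalized regression must choose a matrix with which to weight the residuals. For estimation, the best choice is the inverse error covariance. We ask which choice is best for selection, and how much it can achieve.

For independent errors the limits of selection are well understood. When very few of $p$ coefficients are nonzero, exact recovery requires signals of size $(2\log p/n)^{1/2}$ (Genovese et al. (2012); Butucea et al. (2018)). The same boundary governs coordinatewise thresholding under broad forms of dependence (Gao and Stoev (2020)). Dependence can nonetheless be exploited, as Hall and Jin (2010) showed for detection.

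For multivariate outcomes, Sofer, Dicker, and Lin (2014) studied concave penalized regression with an arbitrary working precision matrix. They proved selection consistency for signals of larger order than $(\log p/n)^{1/2}$. They also showed that the true precision matrix gives the most efficient estimates, which motivates their two-stage procedure. Perrot-Dockès et al. (2018) established sign consistency of the Lasso after whitening, and Zhou and Zhang (2026) showed that learned covariance weights attain the local power of the true ones. These results do not rank working matrices for selection.

Closest to our work are sharp results for correlated designs. Ji and Jin (2012) and Jin, Zhang, and Zhang (2014) found minimax Hamming exponents. They showed that $L_0$ and $L_1$ penalization can miss them for tridiagonal or blockwise Gram matrices. Ke and Wang (2022) compared six methods, including SCAD, for blockwise designs. Zhang, Wainwright, and Jordan (2017) treated general separable penalties, but for prediction error at local minima. In these papers the quadratic loss is fixed. Jia and Rohe (2015) showed that changing the loss can restore sign consistency of the Lasso, so a lower bound for one loss does not settle our question.

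We prove lower bounds that hold jointly over working matrices and concave penalties. To our knowledge they are the first of this kind. They apply to uniform sign recovery by global minimizers, in the sparse Gaussian pathway model of Section 2. There are three main conclusions.

1. Working independence is optimal if and only if the correlation matrix satisfies an explicit polyhedral condition.
2. Under exchangeable correlation $\rho\ge0$, the condition holds exactly when $\rho\le 1/2$. For larger $\rho$ we find the optimum in closed form. It always saves less than one fifth of the sample.
3. The best possible gain over working independence is of order $d$, where $d$ is the pathway size. Unrestricted procedures can gain order $d^2$. The true precision matrix never gains.

Sections 2 and 3 introduce the model and the procedures. Section 4 treats a given working matrix, and Section 5 optimizes over it. Section 6 works out exchangeable and autoregressive correlation, and Section 7 discusses the scope of the results. All proofs are in the supplementary material at the end.

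## 2. The Model

Let
$$Y=XB+E, \tag{2.1}$$
where $Y$ is an $n\times m$ matrix of outcomes, $X$ is a nonrandom $n\times p_0$ design, and $B$ has $p=mp_0$ entries. The outcomes form $K$ pathways of fixed size $d\ge2$, so $m=Kd$. Either or both of $K$ and $p_0$ may grow with $n$. Let $\mu$ be the largest absolute off-diagonal entry of $\Gamma=X^TX/n$, with $\mu=0$ if $p_0=1$. Let $s$ bound the number of nonzero coefficients. We assume the following throughout.

(C1) $p\to\infty$, $s\to\infty$, and $s/\log p\to0$.

(C2) $\Gamma$ has unit diagonal, and $s\mu\to0$.

(C3) The rows of $E$ are independent $N(0,\Sigma_m)$ with $\Sigma_m=I_K\otimes\Sigma$, where $\Sigma=(\rho_{jk})$ is a fixed positive definite $d\times d$ correlation matrix.

The bound on $s$ in (C1) is the one used by Sofer, Dicker, and Lin (2014) when $p>n$. Condition (C2) permits $p_0>n$. With $K=1$, condition (C3) allows any correlation among a fixed number of outcomes. We write $\Omega=\Sigma^{-1}$.

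Let $\mathcal B(r)$ consist of the matrices with at most $s$ nonzero entries, each of absolute value at least $(2r\log p/n)^{1/2}$. An estimator *succeeds at level $r$* if
$$\inf_{B\in\mathcal B(r)}P_B(\operatorname{sign}\widehat B=\operatorname{sign}B)\to1,$$
and it *fails at level $r$* if this infimum tends to zero. For a given $p$ and minimal signal, $r$ is proportional to the sample size.

We write $\|v\|_0$ for the number of nonzero entries of $v$, and $\mathbf 1$ for a vector of ones. Let $U$ be the set of nonzero vectors in $\mathbb R^d$ whose nonzero entries all have absolute value at least one.

## 3. Selection Procedures

### 3.1. Penalized estimation with a working precision matrix

A *penalized estimator* is a global minimizer, over matrices with at most $s$ nonzero entries, of
$$Q(B)=\frac1n\operatorname{tr}\{(Y-XB)\widehat\Lambda_m(Y-XB)^T\}+2\sum_{l,k,j}P_j(|B_{l,kj}|). \tag{3.1}$$
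Here $B_{l,kj}$ is the effect of covariate $l$ on outcome $j$ of pathway $k$. The working matrix and the penalties satisfy the following.

(C4) $\widehat\Lambda_m$ is symmetric. There are nonrandom symmetric matrices $\Lambda_m$, with eigenvalues in a fixed interval $[1/R,R]$, such that the largest absolute row sum of $\widehat\Lambda_m-\Lambda_m$ tends to zero in probability, uniformly over $\mathcal B(r)$.

(C5) The functions $P_1,\dots,P_d:[0,\infty)\to[0,\infty)$ are concave and vanish at zero. They may depend on $n$ and on the data in any way.

Condition (C4) does not require the working matrix to respect the pathways. Condition (C5) includes the Lasso, SCAD, MC+, SELO and $L_0$ penalties, with any tuning rule. An unrestricted global minimizer with the correct signs is also a restricted one, so our lower bounds apply to it too.

The choice $2P_j(t)=(k_n/n)I(t>0)$ turns (3.1) into the criterion (3.4) of Sofer, Dicker, and Lin (2014). We call its minimizer the *BIC estimator*.

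### 3.2. Selection thresholds

Let $r_{\rm pen}(\Sigma)$ be the infimum of the levels at which some penalized estimator succeeds. Let $r_{\rm opt}(\Sigma)$ be the corresponding infimum over all estimators. Our bounds on these quantities hold for every sequence of designs and sparsities satisfying (C1) and (C2). Each lower bound is proved in the strong form: below it, every estimator in the class fails.

**Proposition 1.** *We have $r_{\rm opt}(\Sigma)=1/\min_{u\in U}u^T\Omega u$.*

This benchmark is a very sparse counterpart of the results of Jin, Zhang, and Zhang (2014), and we claim no novelty for it.

## 4. Results for a Given Working Precision Matrix

For a positive definite $d\times d$ matrix $\Lambda$, let $N(v)=|\{j:|v_j|\ge1\}|$ and define
$$a(\Lambda)=\inf_{N(v)\ge1}\frac{v^T\Lambda v}{N(v)},\qquad c(\Lambda)=\sup_{v\ne0}\frac{v^T\Lambda\Sigma\Lambda v}{\|v\|_0\,v^T\Lambda v},\qquad r(\Lambda)=\frac{c(\Lambda)}{a(\Lambda)}.$$
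The number $c(\Lambda)$ is the charge per coefficient needed to exclude noise. The number $a(\Lambda)$ is the smallest loss of fit per omitted signal.

**Theorem 1.** *Suppose* (C1)–(C4) *hold with $\widehat\Lambda_m=I_K\otimes\widehat\Lambda$ and $\Lambda_m=I_K\otimes\Lambda$ for a fixed $\Lambda$.*

(a) (*Sufficiency*) *If $r>r(\Lambda)$, the BIC estimator succeeds at level $r$ when $k_n=2\kappa\log p$ and $c(\Lambda)<\kappa<ra(\Lambda)$.*

(b) (*Necessity*) *If $r<r(\Lambda)$, it fails at level $r$ for every choice of $k_n$, including data-dependent ones.*

(c) (*Comparison*) *We have $r(I)=1$ and $1+\max_{j\ne k}|\rho_{jk}|\le r(\Omega)\le\lambda_{\max}(\Sigma)$.*

The true precision matrix discounts signals that point along directions of large noise variance, while the penalty still charges for each coordinate. No concave penalty removes this disadvantage.

**Theorem 2.** *Suppose* (C1)–(C5) *hold with $\Lambda_m=I_K\otimes\Omega$. Then every penalized estimator fails at every level*
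$$r<\tfrac14\{1+r(\Omega)^{1/2}\}^2 .$$
*This bound exceeds one unless $\Sigma=I$.*

Theorem 2 covers the two-stage procedure whenever its first-stage precision estimate is consistent in the sense of (C4) and its second stage is minimized globally. For $\Sigma\neq I$ there is then a range of levels at which the second stage fails although BIC under working independence succeeds.

## 5. Results When the Working Precision Matrix Is Optimized

### 5.1. Optimality of working independence

Let $\mathcal C$ be the cone of nonnegative combinations of the matrices $uu^T$ with $u\in\{-1,0,1\}^d$.

**Theorem 3.** *Under* (C1)–(C5), *the following are equivalent.*

(i) $r_{\rm pen}(\Sigma)=1$.

(ii) *$r(\Lambda)\ge1$ for every positive definite $\Lambda$.*

(iii) *There is a nonzero diagonal matrix $M$ with nonnegative entries such that*
$$M\Sigma+\Sigma M-M\in\mathcal C. \tag{5.1}$$

Thus if any working matrix and concave penalty improve on working independence, so does BIC with a suitable working matrix.

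Taking $M=I$ gives two simple sufficient conditions for (5.1). One is that the doubled correlations $2\rho_{jk}$, $j\ne k$, are the correlations of symmetric $\pm1$ variables. The other is that $\sum_{k\ne j}|\rho_{jk}|\le1/2$ for all $j$, in which case the vectors $e_j$ and $e_j\pm e_k$ represent $2\Sigma-I$.

### 5.2. The largest gain from correlation

**Theorem 4.** *Under* (C1)–(C5), *with infima over positive definite $d\times d$ correlation matrices, the following hold.*

(a) (*Penalized estimators*) $\displaystyle \frac1{5d}\le\frac1{(1+\sqrt{2d})^2}\le\inf_\Sigma r_{\rm pen}(\Sigma)\le\frac4d$.

(b) (*All estimators*) $\displaystyle \frac1{d^2}\le\inf_\Sigma r_{\rm opt}(\Sigma)\le\frac{\pi^2}{d^2}$.

*In particular, for each $d$ there is a $\Sigma$ with $r_{\rm pen}(\Sigma)\ge(d/50)\,r_{\rm opt}(\Sigma)$.*

A deliberately misspecified working matrix can therefore give a large gain. Even so, for some correlation matrices every estimator of the form (3.1) needs a sample larger than necessary by a factor of order $d$.

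## 6. Two Correlation Structures

We now treat the two structures used in the simulations of Sofer, Dicker, and Lin (2014).

### 6.1. Exchangeable outcomes

Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho<1$. Put
$$\lambda_1=1+(d-1)\rho,\qquad\lambda_2=1-\rho,\qquad h=\{1+(d-1)\lambda_1/\lambda_2\}^{1/2}.$$

**Theorem 5.** *Under* (C1)–(C5), *the following hold.*

(a) (*True precision*) *We have $r(\Omega)=\lambda_1$. Every penalized estimator with $\Lambda_m=I_K\otimes\Omega$ fails below this level.*

(b) (*Optimal working matrix*) *If $\rho\le1/2$, then $r_{\rm pen}(\Sigma)=1$. If $\rho>1/2$, then*
$$r_{\rm pen}(\Sigma)=\max\Big\{\frac{2\lambda_1}{1+h},\frac{\lambda_1}{d}\Big\}\in\Big[\frac{4d}{5d-1},1\Big).$$
*In the latter case $r_{\rm pen}(\Sigma)=r(\Lambda_*)$, where $\Lambda_*=I-(1-\alpha)\mathbf 1\mathbf 1^T/d$ and $\alpha=(d-1)/(h-1)$.*

(c) (*Benchmark*) *We have $r_{\rm opt}(\Sigma)=\max\{\lambda_1\lambda_2/(\lambda_1-\rho),\ \lambda_1/d\}$.*

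The matrix $\Lambda_*$ corresponds to the exchangeable working correlation $(1-\alpha)/\{1+(d-1)\alpha\}$. Table 1 evaluates these formulas. Its second row has the correlation matrix of the small-$p$ exchangeable simulations of Sofer, Dicker, and Lin (2014).

Table 1. Thresholds for five exchangeable outcomes. Working independence has threshold 1.

| $\rho$ | True precision | $r_{\rm pen}$ | Working correlation attaining $r_{\rm pen}$ | $r_{\rm opt}$ |
|---|---|---|---|---|
| 0.25 | 2.0 | 1 | 0 | 0.857 |
| 0.50 | 3.0 | 1 | 0 | 0.600 |
| 0.75 | 4.0 | 0.883 | 0.133 | 0.800 |
| 0.90 | 4.6 | 0.920 | 0.301 | 0.920 |

### 6.2. Autoregressive outcomes

**Theorem 6.** *Suppose* (C1)–(C5) *hold and $\rho_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$. Then $r_{\rm pen}(\Sigma)\ge(1-\rho^2)^{1/2}$. If $d\ge(1-\rho)^{-2}$, then $r_{\rm opt}(\Sigma)=1-\rho^2$.*

For long autoregressive pathways, penalized estimators thus obtain at most the square root of the available gain.

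## 7. Discussion

Efficient estimation and uniform sign recovery call for different weights. The loss comes from pairing a quadratic criterion with an entrywise concave penalty. The proof of Proposition 1 shows that the true precision matrix attains $r_{\rm opt}$ if the main charge is made once per active covariate–pathway pair.

Our thresholds are worst-case over coefficient patterns, so they do not conflict with simulations in which estimated precision matrices help for a particular pattern. The lower bounds do not cover data-dependent weights on individual coefficients, as in the adaptive Lasso. Nor do they cover arbitrary local minimizers, since the fit on the true support is always a local minimizer of BIC.

We have not determined $r_{\rm pen}(\Sigma)$ for every $\Sigma$. Growing pathways and polynomially many signals are also left open.

## Supplementary Material: Proofs

### S1. Rescaling and a sufficient condition

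Put $L=2\log p$ and $\tau=\sqrt r$. Multiply coefficients by $(n/L)^{1/2}$. On this scale write $\theta$ for the truth, $b$ for a candidate, and $v=b-\theta$. With $\xi=X^TE/(nL)^{1/2}$, the function $nQ/L$ equals a constant plus
$$\operatorname{tr}(v^T\Gamma v\widehat\Lambda_m)-2\operatorname{tr}(v^T\xi\widehat\Lambda_m)+\sum_i\Phi(b_i). \tag{S.1}$$
The index $i=(l,k)$ runs over the $p/d$ covariate–pathway pairs, which we call *cells*, and $b_i\in\mathbb R^d$. Also $\Phi(x)=\sum_j\phi_j(|x_j|)$, where the rescaled penalties $\phi_j$ satisfy (C5). Such functions are nondecreasing and subadditive. For BIC, $\phi_j(t)=(k_n/L)I(t>0)$.

Each $\xi_i$ is $N(0,\Sigma/L)$. A chi-squared union bound and Markov's inequality give
$$\max_i\xi_i^T\Omega\xi_i\le1+o_P(1),\qquad\sum_{i:\theta_i\ne0}\|\xi_i\|^2=O_P(s/L)=o_P(1), \tag{S.2}$$
uniformly over $\mathcal B(r)$.

**Lemma 1.** *Take the working matrix of Theorem 1, and replace $\Phi(b_i)$ in* (S.1) *by $f(\|b_i\|_0)$, where $f$ is fixed and $f(0)=0$. Suppose that, for some $\delta>0$,*

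(i) *$x^T\Lambda x-2(x^T\Lambda\Sigma\Lambda x)^{1/2}+f(\|x\|_0)\ge\delta$ for all $x\ne0$;*

(ii) *$(x-z)^T\Lambda(x-z)+f(\|x\|_0)-f(\|z\|_0)\ge\delta$ whenever $z\in\tau U$ and $\operatorname{sign}x\ne\operatorname{sign}z$.*

*Then the minimizer over $\|b\|_0\le s$ succeeds at level $r$.*

**Proof.** The matrix $v$ has at most $2s$ nonzero rows. By Gershgorin's theorem, the objective at $b$ exceeds that at $\theta$ by at least $\sum_i\Delta_i$, where
$$\Delta_i=(1-2s\mu)v_i^T\widehat\Lambda v_i-2v_i^T\widehat\Lambda\xi_i+f(\|b_i\|_0)-f(\|\theta_i\|_0).$$

With probability tending to one, $\Delta_i\ge\delta/2$ for every $b$ and every cell with wrong signs. Indeed, the quadratic term dominates when $\|v_i\|$ exceeds a large constant. For bounded $v_i$, use (S.2) with (i) and the Cauchy–Schwarz inequality if $\theta_i=0$, and with (ii) otherwise.

The cells with correct signs contribute at least $-C\sum_{\theta_i\ne0}\|\xi_i\|^2=-o_P(1)$ in total. Hence $\theta$ beats every candidate with a wrong sign. ∎

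**Proof of Proposition 1.** Let $u$ minimize $u^T\Omega u$ over $U$, and put $\nu=ru^T\Omega u$.

Suppose $\nu>1$. Apply Lemma 1 with $\Lambda=\Omega$ and $f(k)=1+\delta k$ for $k\ge1$. Condition (i) follows from $t^2-2t\ge-1$. The left side of (ii) is at least $\nu-1-\delta d$ if $x=0$. It is at least $r-\delta d$ if $x\ne0$ and $x_jz_j\le0$ for some $j$ with $z_j\ne0$, because $w^T\Omega w\ge w_j^2$ for all $w$. In the remaining case $x$ has strictly larger support than $z$, and the left side is at least $\delta$. So a small $\delta$ suffices.

Suppose $\nu<1$. Let $\mathbb P_i$ be the law with $\tau u$ in cell $i$ and zero elsewhere, and let $\mathbb P_0$ be the law with $B=0$. Under $\mathbb P_i$, the log likelihood ratio against $\mathbb P_0$ is $N(\nu\log p,2\nu\log p)$. The events $A_i$ that an estimator returns the $i$th sign pattern are disjoint, and
$$\mathbb P_i(A_i)\le o(1)+p^{(1+\nu)/2}\,\mathbb P_0(A_i).$$
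The average over the $p/d$ cells tends to zero. ∎

### S2. Reduction to a deterministic problem

For positive definite $\Lambda$ and concave penalties $\phi$ as above, let
$$F_z(b)=(z-b)^T\Lambda(z-b)+\Phi(b),\qquad b\in\mathbb R^d.$$
Call $(\Lambda,\phi)$ *$\tau$-feasible* if the following hold.

(F1) $\Phi(x)\ge2(x^T\Lambda\Sigma\Lambda x)^{1/2}-x^T\Lambda x$ for all $x$.

(F2) For each $z\in\tau U$, the function $F_z$ has a minimizer $b$ that vanishes off the support of $z$ and has the following property. With $\eta=\Lambda(z-b)$ and $\varepsilon_j=\operatorname{sign}z_j$, each $j$ in that support satisfies $\varepsilon_jb_j\ge0$ and
$$\phi_j(t)\le\phi_j(|b_j|)+2\varepsilon_j\eta_j(t-|b_j|)\quad\text{for all }t\ge0. \tag{S.3}$$

**Lemma 2.** *If a penalized estimator does not fail at level $\tau^2$, then a $\tau$-feasible pair exists. If $\Lambda_m=I_K\otimes\Lambda$, the pair can be taken with this $\Lambda$. For a BIC estimator, it can be taken with $\phi_j(t)=\kappa I(t>0)$ for a common $\kappa$.*

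**Proof.** Pass to a subsequence along which the probability of correct signs is bounded away from zero over $\mathcal B(\tau^2)$.

*Step 1: nearly identical, nearly unrelated cells.* Let $\Lambda_{[kk']}$ and $T_{[kk']}$ be the $d\times d$ blocks of $\Lambda_m$ and $\Lambda_m\Sigma_m\Lambda_m$. The blocks $\Lambda_{[kk]}$ lie in a compact set of positive definite matrices. Cover it by $O\{(\log p)^{d^2}\}$ sets of diameter $1/\log p$, and keep the pathways in the most populated one.

For each $k$, the sum $\sum_{k'}(\|\Lambda_{[kk']}\|_F^2+\|T_{[kk']}\|_F^2)$ is uniformly bounded. So only $O(\log^2p)$ indices $k'$ have either norm above $1/\log p$. Greedy selection leaves a nonempty set of at least $Kp^{-o(1)}$ pathways on which, along a further subsequence and uniformly,
$$\Lambda_{[kk]}\to\Lambda,\qquad\Lambda_{[kk']}\to0,\qquad T_{[kk']}\to0\quad(k\ne k').$$
Call their $p^{1-o(1)}$ cells *regular*. Note that $T_{[kk]}\succeq\Lambda_{[kk]}\Sigma\Lambda_{[kk]}$.

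*Step 2: planting test signals.* Let $z^1,z^2,\dots$ be dense in $\tau U$, and let $x^1,x^2,\dots$ list the nonzero rational vectors. Fix $J$. Put $z^1,\dots,z^J$ in $J$ regular cells and zero elsewhere. For large $n$, we have $(J+1)d\le s$.

Let $g=\xi\Lambda_m$ and $\hat g=\xi\widehat\Lambda_m$. By (C4) and (S.2), they differ by $o_P(1)$ in the maximum norm. In the planted cells $\hat g_i=o_P(1)$.

Fix $x\ne0$. Over the other regular cells, the centered Gaussian variables $x^Tg_i$ have covariances $\Gamma_{ll'}x^TT_{[kk']}x/L$. Their variances are thus at least $\{x^T\Lambda\Sigma\Lambda x-o(1)\}/L$, and their pairwise correlations are $o(1)$. By Slepian (1962), the maximum of jointly normal standard variables with correlations at most $\delta$ stochastically dominates $\sqrt\delta Z_0+\sqrt{1-\delta}\max_iZ_i$, where the $Z_i$ are independent standard normals. Therefore
$$\max_i x^T\hat g_i\ge(x^T\Lambda\Sigma\Lambda x)^{1/2}-o_P(1). \tag{S.4}$$

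When the signs are correct, the estimator vanishes outside the planted cells. Comparison with the zero candidate in (S.1) then shows that it is $O_P(1)$. The cross terms $\Gamma_{ll'}\widehat\Lambda_{[kk']}$ between distinct regular cells are $o_P(1)$.

Now use optimality against two kinds of change: inserting $x^q$ in a cell that attains (S.4), and varying one planted cell. For large $n$ we obtain a sample point whose realized penalties $\phi^J$ satisfy, for all $q\le J$:

(A) the inequality in (F1) holds at $x^q$ with error at most $1/J$;

(B) for some $A$ and $z'$ within $1/J$ of $\Lambda$ and $z^q$, the function $(z'-b)^TA(z'-b)+\Phi^J(b)$ has a minimizer with the signs of $z^q$.

*Step 3: the limit.* Given $z\in\tau U$, choose $q_J\le J$ with $z^{q_J}\to z$. The signs agree for large $J$. Let $b^J$ be the minimizer in (B), and put $\eta^J=A(z'-b^J)$. Comparison with zero bounds $b^J$, $\eta^J$ and $\Phi^J(b^J)$.

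If a quadratic plus a concave function has an interior minimum, the concave function is differentiable there. Hence (S.3) holds for $(\phi^J,b^J,\eta^J)$. Taking $z=\tau\mathbf 1$ gives $\phi_j^J(t)\le C(1+t)$. By Helly's selection theorem, $\phi^J$ converges pointwise along a subsequence to concave penalties $\phi$.

For any $z$, pass to a further subsequence with $b^J\to b$. Monotonicity, and continuity of $\phi_j$ on $(0,\infty)$, give $\liminf\phi_j^J(|b_j^J|)\ge\phi_j(|b_j|)$. It follows that $b$ minimizes $F_z$. Comparing $b^J$ with $b$ in (B) gives $\limsup\Phi^J(b^J)\le\Phi(b)$. So each penalty term converges, and (S.3) passes to the limit. This proves (F2).

Property (A) gives (F1) at rational vectors, and continuity on each support extends it to all vectors. The last two assertions of the lemma follow from the construction. ∎

### S3. Consequences of feasibility

Put $\sigma_j=(\Lambda\Sigma\Lambda)_{jj}^{1/2}$ and $\kappa_j=\sigma_j^2/\Lambda_{jj}$.

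**Lemma 3.** *Let $(\Lambda,\phi)$ be $\tau$-feasible.*

(a) *Every $z\in\tau U$ satisfies $z^T\Lambda z\ge\sum_{j:z_j\ne0}\kappa_j$.*

(b) *If $\Lambda=\Omega$, then $\tau\ge1$ and $(2\tau-1)^2\ge r(\Omega)$.*

(c) *We have $\tau\ge1/(1+\sqrt{2d})$.*

The proof plays pure noise against very large signals, as Bellec (2018) did for convex estimators. The one-coordinate inequality (S.5) is related to the exact relaxation of the $L_0$ penalty by Soubies, Blanc-Féraud, and Aubert (2015).

**Proof.** *Step 1: removing the linear part.* Let $2\gamma_j=\lim_{t\to\infty}\phi_j(t)/t$ and $\tilde\phi_j(t)=\phi_j(t)-2\gamma_jt$. The function $\tilde\phi_j$ is nonnegative, concave and nondecreasing. As $t\to\infty$, we have $\tilde\phi_j(t+x)-\tilde\phi_j(t)\to0$ uniformly for bounded $x$.

Let $b$ be the minimizer in (F2). From $F_z(b)\le F_z(z)$ and subadditivity,
$$(z-b)^T\Lambda(z-b)\le\Phi(z-b)\le C(1+\|z-b\|).$$
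So $z-b$ and $\eta$ are bounded uniformly in $z$. Letting $t\to\infty$ in (S.3) gives $\varepsilon_j\eta_j\ge\gamma_j$. Taking $t=0$ then shows that $\varepsilon_j\eta_j\to\gamma_j$ as $|z_j|\to\infty$.

Reversing the sign of an outcome preserves feasibility and the numbers $\sigma_j,\kappa_j,\gamma_j$. We may thus take $z$ positive on its support $S$, and work in $\mathbb R^S$. Put
$$W=(\Lambda_{SS})^{-1},\quad\tilde z=z-W\gamma,\quad\tilde\eta=\eta-\gamma\ge0,\quad x_j=\frac{(\sigma_j-\gamma_j)_+}{\Lambda_{jj}},\quad\tilde\kappa_j=\Lambda_{jj}x_j^2.$$
On the nonnegative orthant, $F_z(b)$ differs by a constant from
$$(\tilde z-b)^T\Lambda_{SS}(\tilde z-b)+\sum_{j\in S}\tilde\phi_j(b_j).$$
Let $V(z)$ be the minimum of this expression over the orthant. It is attained at the minimizer in (F2), where $\Lambda_{SS}(\tilde z-b)=\tilde\eta$.

*Step 2: one coordinate.* We claim that
$$\tilde\phi_j(b_j)+\tilde\eta_j^2/\Lambda_{jj}\ge\tilde\kappa_j. \tag{S.5}$$
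We may assume $x_j>0$. Then (F1) gives $\tilde\phi_j(t)\ge\Lambda_{jj}(2x_jt-t^2)$. If $b_j\ge x_j$, monotonicity proves the claim.

Otherwise it is enough to show that $\tilde\eta_j\ge\Lambda_{jj}(x_j-b_j)$. If $b_j>0$, optimality against setting $b_j$ to zero gives $\tilde\phi_j(b_j)\le\Lambda_{jj}b_j^2+2\tilde\eta_jb_j$, and the lower bound on $\tilde\phi_j$ yields the inequality. If $b_j=0$, then (S.3) gives $\tilde\phi_j(t)\le2\tilde\eta_jt$, and we let $t\downarrow0$.

*Step 3: sending coordinates to infinity.* For the signal $z+te_j$, use the candidate $b+(t+\tilde\eta_j/\Lambda_{jj})e_j$. The quadratic term decreases by $\tilde\eta_j^2/\Lambda_{jj}$, so (S.5) gives
$$V(z+te_j)\le V(z)-\tilde\kappa_j+\tilde\phi_j(t)+o(1)$$
as $t\to\infty$. The remainder is uniform in the coordinates of $z$ other than $z_j$.

Split $S$ into a nonempty set $D$ and its complement $G$. Starting from $z+t\mathbf 1_G$, apply this bound to each $j\in D$ in turn:
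$$V(z+t\mathbf 1_S)\le V(z+t\mathbf 1_G)+\sum_{j\in D}\{\tilde\phi_j(t)-\tilde\kappa_j\}+o(1).$$
The left side is at least $\sum_{S}\tilde\phi_j(t)-o(1)$, since its minimizer is $t\mathbf 1_S+O(1)$. On the right, set $b_D=0$ and minimize the quadratic over $b_G$. The solution is $t\mathbf 1_G+O(1)$, so
$$V(z+t\mathbf 1_G)\le\tilde z_D^T(W_{DD})^{-1}\tilde z_D+\sum_{G}\tilde\phi_j(t)+o(1).$$
The penalty terms cancel, leaving
$$\tilde z_D^T(W_{DD})^{-1}\tilde z_D\ge\sum_{j\in D}\tilde\kappa_j. \tag{S.6}$$

At the signal $z+t\mathbf 1_{S\setminus\{j\}}$ we have $\tilde z_j-b_j=(W\tilde\eta)_j=W_{jj}\tilde\eta_j+o(1)$. Hence $\tilde z_j\ge0$. Taking $D=\{j\}$ in (S.6) and using $W_{jj}\ge1/\Lambda_{jj}$ gives
$$\tilde z_j\ge(W_{jj}\tilde\kappa_j)^{1/2}\ge x_j. \tag{S.7}$$

Finally, let $y=\tilde z_D+W_{DD}\gamma_D=z_D-W_{DG}\gamma_G$. If $y_j\ge\sigma_j/\Lambda_{jj}$ on $D$, then
$$\begin{aligned}y^T(W_{DD})^{-1}y&=\tilde z_D^T(W_{DD})^{-1}\tilde z_D+\gamma_D^T(\tilde z_D+y)\\&\ge\sum_{D}\Big(\tilde\kappa_j+\gamma_jx_j+\frac{\gamma_j\sigma_j}{\Lambda_{jj}}\Big)\ge\sum_{D}\kappa_j.\end{aligned} \tag{S.8}$$
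The last step uses $\tilde\kappa_j+\gamma_jx_j=\sigma_jx_j$.

*Part (a).* Inequality (S.7) for $z=\tau e_j$ gives $\tau\ge\sigma_j/\Lambda_{jj}$. Now apply (S.8) with $D=S$, so that $y=z$.

*Part (b).* Take $S=\{1,\dots,d\}$. Then $W=\Sigma$, $\kappa_j=1$ and $\sigma_j=\Omega_{jj}^{1/2}\ge1$, so $\tilde\kappa_j^{1/2}\ge1-\gamma_j$. Apply (S.7) to $z=\tau\varepsilon$, with signs chosen so that $\varepsilon_k\rho_{jk}\ge0$ for all $k$. This gives, for each $j$,
$$\sum_{k\ne j}|\rho_{jk}|\gamma_k\le\tau-1.$$
In particular $\tau\ge1$.

Let $v$ have $D=\{j:|v_j|\ge1\}$ nonempty, and reverse signs so that $v_D>0$. Put $y=(2\tau-1)v_D$, $z_D=y+\Sigma_{DG}\gamma_G$ and $z_G=\tau\mathbf 1$. All entries of $z$ are at least $\tau$, and $y_j\ge1\ge\sigma_j/\Omega_{jj}$. By (S.8),
$$(2\tau-1)^2v^T\Omega v\ge y^T(\Sigma_{DD})^{-1}y\ge|D|.$$
Since $c(\Omega)=1$, this proves (b).

*Part (c).* Let $W=\Lambda^{-1}$, fix $k$, and put $w=We_k/W_{kk}$. Choose $\varepsilon\in\{-1,1\}^d$ with $\varepsilon_jw_j\ge0$ for all $j$. If $z\in\tau U$ has these signs and $z_k=\tau$, then
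$$\sum_j|\eta_j||w_j|=\eta^Tw=(\tau-b_k)/W_{kk}. \tag{S.9}$$
Thus $0\le b_k\le\tau$ and $\eta_k\le(\tau-b_k)/W_{kk}$.

Take the other entries of $z$ so large that $b-b_kw$ retains their signs. Applying (S.3) in those coordinates gives
$$0\le F_z(b-b_kw)-F_z(b)\le b_k^2/W_{kk}+2\eta_kb_k-\phi_k(b_k).$$
Applying (S.3) in coordinate $k$ now gives
$$\phi_k(\tau)\le b_k^2/W_{kk}+2\eta_k\tau\le2\tau^2/W_{kk}.$$

This holds for every $k$. Now let $k$ minimize $W_{kk}$, and take $z=\tau\varepsilon$. Then $\Phi(b)\le F_z(z)\le2d\tau^2/W_{kk}$. Since $\Lambda w=e_k/W_{kk}$, the relations (F1), (S.3) and (S.9) give, for $t\ge0$,
$$\frac{2t-t^2}{W_{kk}}\le\Phi(tw)\le\Phi(b)+2t\sum_j|\eta_j||w_j|\le\frac{2d\tau^2+2t\tau}{W_{kk}}.$$
If $\tau<1$, take $t=1-\tau$ to obtain $(1-\tau)^2\le2d\tau^2$. This proves (c). ∎

We also need a lower bound for $\kappa_j$. For any vector $w$, put $\psi=e_j+w$. The Cauchy–Schwarz inequality gives $\sigma_j^2\,\psi^T\Omega\psi\ge(\Lambda\psi)_j^2\ge4\Lambda_{jj}(\Lambda w)_j$. Hence
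$$\kappa_j\,(e_j+w)^T\Omega(e_j+w)\ge4(\Lambda w)_j. \tag{S.10}$$

### S4. Proofs of Theorems 1 and 2

For Theorem 1(a), use Lemma 1 with $f(k)=\kappa k$. The left side of (i) is at least
$$\kappa\|x\|_0-\frac{x^T\Lambda\Sigma\Lambda x}{x^T\Lambda x}\ge\kappa-c(\Lambda).$$
For (ii), let $D=\{j:z_j\ne0,\ x_jz_j\le0\}$. If $D$ is nonempty, the left side is at least $\{ra(\Lambda)-\kappa\}|D|$. Otherwise $x$ has strictly larger support than $z$, and it is at least $\kappa$.

For (b), suppose BIC does not fail. Lemma 2 gives a feasible pair with $\phi_j(t)=\kappa I(t>0)$. Optimizing the scale of $x$ in (F1) gives $\kappa\ge c(\Lambda)>0$. Then (S.3) rules out $b_j=0$ on the support of $z$.

Given $v$ with $D=\{j:|v_j|\ge1\}$ nonempty, let $z$ equal $\tau v$ on $D$ and $\tau$ elsewhere. Then
$$\kappa d\le\min F_z\le F_z(z-\tau v)\le rv^T\Lambda v+\kappa(d-|D|).$$
Thus $ra(\Lambda)\ge\kappa\ge c(\Lambda)$.

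For (c), we have $a(I)=1$ and $c(\Omega)=1$. Also $c(I)=1$, because $v^T\Sigma v\le\|v\|_1^2\le\|v\|_0\|v\|^2$, with equality at $e_j$. Clearly $a(\Omega)\ge1/\lambda_{\max}(\Sigma)$. The minimum of $v^T\Omega v$ subject to $v_j=1$ and $v_k=\pm1$ is $2/(1+|\rho_{jk}|)$, so $a(\Omega)\le1/(1+|\rho_{jk}|)$.

Theorem 2 follows from Lemma 2, Lemma 3(b) and Theorem 1(c). ∎

### S5. Proof of Theorem 3

*(iii) implies (i).* Write $M\Sigma+\Sigma M-M=\sum_uq_uuu^T$ with $q_u\ge0$ and $u\in\{-1,0,1\}^d$. Comparing diagonals gives $\sum_uq_uu_j^2=M_{jj}$. Taking $w=2\Sigma e_j-e_j$ in (S.10) gives $\kappa_j\ge2(\Lambda\Sigma)_{jj}-\Lambda_{jj}$. For any $\tau$-feasible pair, Lemma 3(a) then yields
$$\sum_jM_{jj}\kappa_j\ge\operatorname{tr}\{\Lambda(M\Sigma+\Sigma M-M)\}=\sum_uq_uu^T\Lambda u\ge\tau^{-2}\sum_jM_{jj}\kappa_j.$$
So $\tau\ge1$. Lemma 2 and $r(I)=1$ give (i).

*(i) implies (ii).* This follows from Theorem 1(a).

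*(ii) implies (iii).* Suppose (iii) is false. The matrices $M\Sigma+\Sigma M-M$, for nonnegative diagonal $M$ of trace one, form a compact convex set disjoint from the closed cone $\mathcal C$. Separation gives a symmetric $H$, of operator norm one, such that
$$u^THu\ge0\ \text{ on }\{-1,0,1\}^d,\qquad2(H\Sigma)_{jj}-H_{jj}<0\ \text{ for all }j.$$

Let $\Lambda_t=I+tH$ with $t>0$ small. At $v=e_j$, the ratio defining $c(\Lambda_t)$ is $1+t\{2(H\Sigma)_{jj}-H_{jj}\}+O(t^2)$. On a support $S$ with $|S|\ge2$, its supremum tends to $\lambda_{\max}(\Sigma_{SS})/|S|<1$. Hence $c(\Lambda_t)\le1-\delta t$ for some $\delta>0$.

Given $v$, let $u_j=\operatorname{sign}(v_j)I(|v_j|\ge1)$ and $w=v-u$. Then $u^Tw\ge0$ and $\|u\|^2=N(v)$, so
$$v^T\Lambda_tv\ge\|u\|^2-2t\|u\|\|w\|+(1-t)\|w\|^2\ge N(v)\Big(1-\frac{t^2}{1-t}\Big).$$
Thus $a(\Lambda_t)\ge1-O(t^2)$, and $r(\Lambda_t)<1$ for small $t$. ∎

### S6. Proof of Theorem 4

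(a) The lower bound follows from Lemmas 2 and 3(c).

For the upper bound, take an odd $k\le d$ within distance one of $(d+1)/2$, so that $k(d+1-k)\ge d^2/4$. Let $\Pi$ be the orthogonal projection onto the trigonometric polynomials of degree at most $(k-1)/2$, evaluated at the points $2\pi j/d$. A nonzero such polynomial has at most $k-1$ zeros in a period. So $\Pi$ has rank $k$, and nonzero vectors in its range have at least $d+1-k$ nonzero entries. As $\Pi$ is circulant, $\Sigma_0=(d/k)\Pi$ has unit diagonal.

Take $\Lambda=\Pi+t(I-\Pi)$ with $t\ge1$, so that $a(\Lambda)\ge1$. With $\Sigma_0$ in place of $\Sigma$, the ratio defining $c(\Lambda)$ is
$$\frac{d}{k\|v\|_0}\cdot\frac{\|\Pi v\|^2}{\|\Pi v\|^2+t\|v-\Pi v\|^2}.$$
It is at most $4/d$ when $\|v\|_0\ge d+1-k$. On sparser unit vectors, $\|v-\Pi v\|$ is bounded away from zero by compactness, so the same bound holds for large $t$. Fix such a $t$. Let $\Sigma=(1-\delta)\Sigma_0+\delta I$ with $\delta\downarrow0$, and apply Theorem 1(a).

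(b) The lower bound uses the argument of Bang (1951). Let $\varepsilon$ maximize $\varepsilon^T\Sigma\varepsilon$ over $\{-1,1\}^d$. Reversing one sign shows that $\varepsilon_j(\Sigma\varepsilon)_j\ge1$. Hence $u=\Sigma\varepsilon$ lies in $U$, and $u^T\Omega u=\varepsilon^T\Sigma\varepsilon\le d^2$.

For the upper bound, let $Z$ be the $d\times2$ matrix with rows $(\cos(\pi j/d),\sin(\pi j/d))$. Put $\Sigma_\delta=(1-\delta)ZZ^T+\delta I$. Minimizers $u_\delta$ of $u^T\Sigma_\delta^{-1}u$ over $U$ have value at most $d^2$, so they are bounded. Along a sequence $\delta\downarrow0$ they converge to some $Zx\in U$, and
$$\liminf u_\delta^T\Sigma_\delta^{-1}u_\delta\ge\|x\|^2.$$
The rows of $Z$ are equally spaced in angle modulo $\pi$. Some entry of $Zx$ is therefore nonzero and at most $\|x\|\sin(\pi/d)$ in absolute value. Thus $\|x\|\ge d/\pi$, and Proposition 1 gives the bound.

The last assertion of the theorem follows because $\pi^2<10$. ∎

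### S7. Proofs of Theorems 5 and 6

**Theorem 5(a).** Theorem 1(c) gives $r(\Omega)\le\lambda_1$. For $\Lambda=\Omega$, Lemma 3(a) at $z=\tau\mathbf 1$ gives $\tau^2d/\lambda_1\ge d$. Lemma 2 and Theorem 1(a) complete the proof.

**Theorem 5(b).** If $\rho\le1/2$, then $2\Sigma-I=(1-2\rho)I+2\rho\mathbf 1\mathbf 1^T\in\mathcal C$, and Theorem 3 applies. Suppose $\rho>1/2$, which is equivalent to $h>d$.

For the lower bound, take $w=(h/d)\mathbf 1$ in (S.10). Since
$$(e_j+w)^T\Omega(e_j+w)=\frac1d\Big\{\frac{(1+h)^2}{\lambda_1}+\frac{d-1}{\lambda_2}\Big\}=\frac{2h(1+h)}{d\lambda_1},$$
we obtain $\sum_j\kappa_j\ge\{2\lambda_1/(1+h)\}\mathbf 1^T\Lambda\mathbf 1$. Lemma 2 and Lemma 3(a) at $z=\tau\mathbf 1$ give $r_{\rm pen}\ge2\lambda_1/(1+h)$. Proposition 1 with $u=\mathbf 1$ gives $r_{\rm pen}\ge\lambda_1/d$.

For the upper bound, note that $\alpha<1$, $\alpha\lambda_1=(1+h)\lambda_2$ and $a(\Lambda_*)=\alpha$. For a unit vector $v$ with $k$ nonzero entries, put $x=(\mathbf 1^Tv)^2/d\le k/d$. Then
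$$\frac{v^T\Lambda_*\Sigma\Lambda_*v}{v^T\Lambda_*v}=\frac{\alpha^2\lambda_1x+\lambda_2(1-x)}{\alpha x+1-x}.$$
This increases in $x$, so indicator vectors are extremal. At $x=k/d$, the ratio is at most $ck$ exactly when
$$\alpha^2\lambda_1x+\lambda_2(1-x)-cdx\{1-(1-\alpha)x\}\le0.$$
For $c>0$ the left side is convex in $x$, so only $k=1$ and $k=d$ need checking. They give $c(\Lambda_*)=\max\{2\lambda_2,\alpha\lambda_1/d\}$. Dividing by $\alpha$ matches the lower bound.

Finally, $\lambda_1=d(h^2-1)/\{h^2-1+(d-1)^2\}$. For $h\ge d$, the term $2\lambda_1/(1+h)$ decreases strictly from 1, while $\lambda_1/d$ increases and stays below 1. They meet at $h=2d-1$, where both equal $4d/(5d-1)$.

**Theorem 5(c).** Here $\Omega=\{I-(\rho/\lambda_1)\mathbf 1\mathbf 1^T\}/\lambda_2$. If $u\in U$ has $k$ nonzero entries, then $u^T\Omega u\ge k(1-k\rho/\lambda_1)/\lambda_2$, with equality for indicator vectors. This is concave in $k$, so its minimum is at $k=1$ or $k=d$. Apply Proposition 1. ∎

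**Theorem 6.** Let $\omega=(1+\rho^2)/(1-\rho^2)$, which bounds every $\Omega_{jj}$. Taking $w=\sqrt\omega\,\Sigma e_j$ in (S.10) gives
$$(2\omega+2\sqrt\omega)\kappa_j\ge4\sqrt\omega\,(\Lambda\Sigma)_{jj}.$$
The matrix $\Sigma$ is the covariance of a symmetric two-state Markov chain $u\in\{-1,1\}^d$. Averaging Lemma 3(a) over $z=\tau u$ yields
$$\tau^2\operatorname{tr}(\Lambda\Sigma)\ge\sum_j\kappa_j\ge\frac{2\operatorname{tr}(\Lambda\Sigma)}{1+\sqrt\omega}.$$
By Lemma 2, $r_{\rm pen}\ge2/(1+\sqrt\omega)$. This is at least $(1-\rho^2)^{1/2}$, because $(1-\rho^2)^{1/2}+(1+\rho^2)^{1/2}\le2$.

If $u\in U$ has a zero entry, some adjacent pair $D$ contains one zero and one nonzero entry. Then
$$u^T\Omega u\ge u_D^T(\Sigma_{DD})^{-1}u_D\ge1/(1-\rho^2),$$
with equality at $u=e_1$. If $u$ has no zero entry, then $u^T\Omega u\ge d(1-\rho)/(1+\rho)$. This is at least $1/(1-\rho^2)$ when $d\ge(1-\rho)^{-2}$. Proposition 1 completes the proof. ∎
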